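# Sharp Detection Rates for Subvector Anderson-Rubin Tests That Condition on a Few Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the homoskedastic linear instrumental variables model with $m_W$ parameters not under test, the subvector Anderson-Rubin ($AR$) statistic is the smallest of $p=m_W+1$ sample eigenvalues. Hoekstra and Windmeijer (2026) let its critical value depend on the second-smallest eigenvalue, and leave open what conditioning on only one eigenvalue costs in high dimensions. We answer this for the Gaussian model with known reduced-form covariance and a fixed excess of instruments over $m_W$. A test's detection threshold is the effective concentration, defined below, that it needs to guarantee a given power. With a fixed number $r$ of conditioning eigenvalues, whose ranks are chosen in advance, the smallest attainable threshold has exact order $p^{1/(r+3)}$. The lower bound covers every valid test based on these eigenvalues and the $AR$ statistic. A simple test with finite-sample size control attains it. Conditioning on the second-smallest eigenvalue gives order $p^{1/3}$, the same as not conditioning at all. The best single eigenvalue has rank of order $p^{1/4}$ and gives order $p^{1/4}$. For a bounded threshold, $\log_2p$ eigenvalues suffice, and at least a constant multiple of $\log p/\log\log p$ are needed.

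**JEL Classification:** C12, C26.

**Keywords:** Instrumental Variables, Weak Identification, Subvector $AR$ Test, Noncentral Wishart Eigenvalues, Power Bound.

## 1 Introduction

In the homoskedastic linear instrumental variables model, the subvector Anderson and Rubin (1949) test with chi-square critical values is valid under weak identification, but conservative (Guggenberger, Kleibergen, Mavroeidis and Chen, 2012). Its statistic is the smallest eigenvalue of a $p\times p$ noncentral Wishart matrix. Guggenberger, Kleibergen and Mavroeidis (2019) (GKM) gain power by letting the critical value depend on the largest eigenvalue. Hoekstra and Windmeijer (2026) (HW) gain more by inserting the second-smallest eigenvalue into the same function.

HW call a test feasible if it conditions on a single eigenvalue, and describe theirs as the best feasible test. For $p=3$, their numerical power bounds leave little room for improvement. They suggest that the room may grow with the dimension, and ask for ways of using larger conditioning sets.

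We determine how much room there is. For every prespecified conditioning set of fixed size, we find the exact order of the signal needed to guarantee a given power as $p$ grows. Throughout, errors are Gaussian with known reduced-form covariance, and the number of instruments exceeds $m_W$ by a fixed amount. There are three main findings.

First, the HW test, the GKM test and the chi-square test all need a signal of order $p^{1/3}$. No other valid use of the two smallest eigenvalues improves on this order.

Second, the best single conditioning eigenvalue is an intermediate one, with rank of order $p^{1/4}$ from the bottom. It lowers the order to $p^{1/4}$. We give explicit alternatives along which the resulting test has power tending to one while the HW test has power tending to zero. The comparison in HW's Theorem 2 keeps the GKM critical value function fixed, whereas we let the function depend on which eigenvalue is used.

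Third, $r$ well-placed eigenvalues give order $p^{1/(r+3)}$, and no placement does better. Each additional eigenvalue therefore changes the rate, and no fixed number gives a bounded threshold. A logarithmic number does.

The closest earlier bounds are the numerical ones of GKM and HW, which use the least favourable distributions of Elliott, Müller and Watson (2015). They concern tests based on all eigenvalues, for $p=2$ and $p=3$. Choi, Taylor and Tibshirani (2017) condition on all remaining singular values in a related rank testing problem. Our lower bound uses Le Cam's classical method of two priors. The new ingredient is a pair of priors under which the selected eigenvalues look the same, although the eigenvalues between them differ greatly.

Section 2 sets out the model, introduces the tests and proves size control. Section 3 gives the matching power results. Section 4 concludes. The longer proofs are in the Appendix.

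## 2 Finite Sample Analysis

We use the model of GKM and HW,
$$
y=X\beta+W\gamma+\varepsilon,\qquad X=Z\Pi_X+V_X,\qquad W=Z\Pi_W+V_W .
$$
The matrix $W$ has $m_W$ columns, and the $n\times k$ instrument matrix $Z$ is fixed with full column rank. The rows of $(\varepsilon,V_X,V_W)$ are i.i.d. centred normal. Put $p=m_W+1$ and $d=k-m_W\ge1$. We test $H_0:\beta=\beta_0$. The reduced-form covariance $\Omega(\beta_0)$ of $(y-X\beta_0,W)$ is known and positive definite.

The $k\times p$ matrix
$$
\Xi=(Z'Z)^{-1/2}Z'(y-X\beta_0,W)\,\Omega(\beta_0)^{-1/2}
$$
has independent normal entries with unit variance, and mean
$$
\mathcal M=(Z'Z)^{1/2}\big(\Pi_X(\beta-\beta_0)+\Pi_W\gamma,\ \Pi_W\big)\,\Omega(\beta_0)^{-1/2}.
$$
We number eigenvalues from the bottom. Let $x_1\le\dots\le x_p$ be those of $\Xi'\Xi$, and $\lambda_1\le\dots\le\lambda_p$ those of $\mathcal M'\mathcal M$. In HW's notation, $x_j=\hat\kappa_{p+1-j}$ and $\lambda_j=\kappa_{p+1-j}$. The $AR$ statistic is $x_1$.

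The law of $x$ depends only on $\lambda$. Under $H_0$, the vector $\lambda$ ranges over all ordered vectors with $\lambda_1=0$. Under the alternative, $\mathcal M$ is unrestricted. The three existing tests are
$$
\phi_{\chi^2}=\mathbf 1[x_1>\chi^2_{d,1-\alpha}],\quad
\phi_{GKM}=\mathbf 1[x_1>c_{1-\alpha}(x_p,d)],\quad
\phi_{HW}=\mathbf 1[x_1>c_{1-\alpha}(x_2,d)].
$$
We use only two properties of the GKM function $c_{1-\alpha}(x,d)$. It is at most $\chi^2_{d,1-\alpha}$, and it converges to that value as $x\to\infty$.

### 2.1 Effective Concentration Parameter

For real $v$ and $y$ outside the respective spectra, define
$$
e(v)=1-\sum_j\frac1{\lambda_j-v},\qquad
\rho(v)=\sum_j\frac1{(\lambda_j-v)^2},\qquad
g_l(y)=\sum_j\frac1{(x_j-y)^l}.
$$
The following proposition links the population and sample spectra. We write $v^+=\max\{v,0\}$.

**Proposition 1.** *There are $C,\zeta_0>0$, depending only on $d$, with the following property. Suppose that $v\notin\{\lambda_j\}$, that $e=e(v)>0$, and that*
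$$
\zeta:=\frac{\sqrt{\rho(v)}+v^+\rho(v)}{e}\le\zeta_0 .
$$
*Then, with probability at least $1-C\zeta$, there is a point $y=ve^2\exp(\upsilon)$, with $|\upsilon|\le2\zeta$, such that*
$$
\#\{j:x_j<y\}=\#\{j:\lambda_j<v\},\qquad
\big|e\,(1+g_1(y))-1\big|\le\zeta,\qquad
g_2(y)\le\frac{2\rho(v)}{e^4}.
$$

*Proof.* See Appendix A.1. ∎

The map $v\mapsto ve(v)^2$ and the matching of eigenvalue counts are known from the limit theory of information-plus-noise matrices (Dozier and Silverstein, 2007; Capitaine, 2014). We need a finite-sample version that allows $e$ near zero and eigenvalues on many scales. Our proof uses the method of characteristics of Huang and Landon (2019), von Soosten and Warzel (2019) and Adhikari and Huang (2020).

Let $e_0=e(0)=1-\sum_j\lambda_j^{-1}$. Define the *effective concentration*
$$
\delta(\lambda)=\min\Big\{e_0\lambda_1,\ \frac{e_0^2}{\sum_j\lambda_j^{-2}}\Big\}\tag{1}
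$$
if $\lambda_1>0$ and $e_0>0$, and put $\delta(\lambda)=0$ otherwise.

The first term is the usual noncentrality $\lambda_1$, discounted by the combined weakness of all directions. The second compares the margin $e_0$ with its sampling noise. When $\delta>0$, we have $e_0^2\lambda_1\le\delta\le e_0\lambda_1$. For fixed $p$ and $\lambda_1\ge2$, letting $\lambda_2\to\infty$ gives $\delta\to\lambda_1-1$. Theorem 2 shows that, with enough eigenvalues, a large constant value of $\delta$ guarantees high power in every dimension.

Fix a level $\alpha\in(0,1)$ and a target power $\pi\in(\alpha,1)$. The *detection threshold* of a test $\phi$ is
$$
\Delta(\phi)=\inf\{D\ge1:\ \mathbb E_\lambda\phi\ge\pi\text{ whenever }\delta(\lambda)\ge D\}.
$$

### 2.2 Conditioning on a Set of Eigenvalues

Let $\mathcal N=\{N_1<\dots<N_r\}\subseteq\{2,\dots,p\}$ be nonrandom and possibly empty. Put $N_0=1$ and $N_{r+1}=p+1$.

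An *$\mathcal N$-test* is any measurable function of $(x_1,x_{N_1},\dots,x_{N_r})$ with values in $[0,1]$. It may depend on $k$, $p$ and $\mathcal N$, and it need not be monotone. Let $\Delta(\mathcal N)$ be the infimum of $\Delta(\phi)$ over all level-$\alpha$ $\mathcal N$-tests.

We propose the $\mathcal N$-test
$$
\phi_{\mathcal N}=\mathbf 1[T_{\mathcal N}>c_{\mathcal N}],\qquad
T_{\mathcal N}=x_1\Big(1+\sum_{i=1}^r\frac{N_i-N_{i-1}}{x_{N_i}}\Big).\tag{2}
$$
To define $c_{\mathcal N}$, let $Q\sim\chi^2_d$ and $z_1,z_2,\ldots\sim N(0,1)$ be independent, and put
$$
S_l=\sum_{j\le l}z_j^2,\qquad U=\min\Big\{1,\ \min_{1\le i\le r}\frac{S_{N_i-1}}{N_i-1}\Big\}.
$$
Then $c_{\mathcal N}$ is the $1-\alpha$ quantile of $Q/U$. It does not depend on the data.

For empty $\mathcal N$, the test is $\phi_{\chi^2}$. For $\mathcal N=\{N\}$, it compares the $AR$ statistic with the conditional critical value $c_{\mathcal N}\,x_N/(x_N+N-1)$.

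### 2.3 Size Control

**Theorem 1.** *The test $\phi_{\mathcal N}$ has level $\alpha$ for all $p$, $d$ and $\mathcal N$. There is a finite $\bar c=\bar c(d,\alpha)\ge1$ with $c_{\mathcal N}\le\bar c$ for all $\mathcal N$. For fixed $d$, $c_{\mathcal N}\to\chi^2_{d,1-\alpha}$ as $N_1\to\infty$.*

*Proof.* Under $H_0$, rotate the columns of $\Xi$ so that the first has mean zero. Let $t_1<\dots<t_{p-1}$ be the squared singular values of the other columns. Let $z_j$ be the coordinates of the first column along the corresponding left singular vectors, and let $Q$ be the squared norm of what remains. Then $Q$ and the $z_j$ have the joint law given above.

The matrix $\Xi'\Xi$ is orthogonally similar to $\operatorname{diag}(t_j)$ bordered by the entries $\sqrt{t_j}\,z_j$, with corner entry $Q+\sum_jz_j^2$. Almost surely, $x_1<t_1$ and $t_j\le x_{j+1}$. The standard secular equation (Golub, 1973) gives
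$$
Q=x_1\Big(1+\sum_j\frac{z_j^2}{t_j-x_1}\Big)
\ge x_1\Big(1+\sum_{i=1}^r\frac{S_{N_i-1}-S_{N_{i-1}-1}}{x_{N_i}}\Big)\ge U\,T_{\mathcal N}.
$$
The last step is summation by parts, using that $1/x_{N_i}$ decreases in $i$. Hence $T_{\mathcal N}\le Q/U$, which proves the level.

Finally, $1\ge U\ge\min\{1,\inf_{l\ge N_1-1}S_l/l\}$. By the strong law of large numbers, the lower bound is almost surely positive and increases to one with $N_1$. This proves the other claims. ∎

## 3 Power Comparisons

The value of a conditioning set is described by a backward recursion. Put $a_{r+1}=1$ and
$$
a_i=\max\Big\{a_{i+1},\ \Big(a_{i+1}^2\,\frac{N_{i+1}}{N_i}\Big)^{1/3}\Big\},\quad i=r,\dots,0,
\qquad a(\mathcal N)=a_0.\tag{3}
$$
Informally, the secular equation puts $x_1$ on the null scale $(1+\sum_{j\ge2}1/x_j)^{-1}$. A cluster of unobserved eigenvalues between $x_{N_i}$ and $x_{N_{i+1}}$ can inflate this sum without being noticed. Clusters higher in the spectrum amplify the effect of those below them. The recursion measures the largest inflation that can be hidden in this way.

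**Theorem 2.** *For each $\eta\in(0,1)$, there is $C=C(d,\alpha,\eta)$ such that, for all $p$ and $\mathcal N$,*
$$
\delta(\lambda)\ge C\,16^r a(\mathcal N)\quad\Longrightarrow\quad\mathbb E_\lambda\phi_{\mathcal N}\ge1-\eta .
$$
*For the dyadic set $\mathcal N=\{2,4,\dots,2^{\lfloor\log_2p\rfloor}\}$, the condition $\delta(\lambda)\ge C$ suffices.*

*Proof.* See Appendix A.2. ∎

### 3.1 Power Bound

We next construct alternatives with large $\delta$ whose selected eigenvalues imitate a strongly identified null.

**Proposition 2.** *There are $K_0$ and $C$, depending only on $d$, with the following property. Given $p$, $\mathcal N$ and $K\ge K_0(r+1)$, put $H=K^{14}$. There are a prior $\mathbb P_0$ on null means, a prior $\mathbb P_1$ on alternative means, numbers $X_1,\dots,X_r\ge H$, and a number*
$$
A\ge\max\Big\{\frac{a(\mathcal N)}{10H^{4r+6}},\ \frac{p^{1/(r+3)}}{10H^6}\Big\},\tag{4}
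$$
*such that the following hold if $A\ge H$.*

*(i) $\mathbb P_1\big(\delta(\lambda)\ge A/H\big)\ge1-C(r+1)/K$.*

*(ii) Under either prior, the law of $(x_1,x_{N_1},\dots,x_{N_r})$ is within total variation distance $C(r+1)/K$ of the law of $(\chi^2_d,X_1\chi^2_1,\dots,X_r\chi^2_1)$ with independent components.*

*Proof.* See Appendix A.3. ∎

**Theorem 3.** *For each $\eta\in(0,1)$, there are $c=c(d,\eta)>0$ and $c_r=c_r(d,\eta)>0$ with the following property. If*
$$
1\le D\le\max\big\{c_r\,a(\mathcal N),\ c\,(r+1)^{-98}p^{1/(r+3)}\big\},
$$
*then every level-$\alpha$ $\mathcal N$-test has power at most $\alpha+\eta$ at some $\lambda$ with $\delta(\lambda)\ge D$.*

*Proof.* Take $K=K_1(r+1)$ in Proposition 2, where $K_1\ge K_0$ is so large that $C/K_1\le\eta/4$. By (4), we can choose $c_r$ and $c$ so that the assumption implies $D\le A/H$. In particular, $A\ge H$.

By (ii), the average power under $\mathbb P_1$ is at most $\alpha+\eta/2$. By (i), some $\lambda$ with $\delta(\lambda)\ge D$ then has power at most $(\alpha+\eta/2)/(1-\eta/4)\le\alpha+\eta$. ∎

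### 3.2 Best Conditioning Sets

Below, $\asymp$ means equality up to constant factors that depend only on $d$, $\alpha$, $\pi$ and $r$.

**Theorem 4.** *Fix $d$, $\alpha$ and $\pi$, and let $p\to\infty$.*

*(i) For fixed $r$, uniformly over sets of size $r$,*
$$
\Delta(\mathcal N)\asymp\Delta(\phi_{\mathcal N})\asymp a(\mathcal N).
$$

*(ii) For fixed $r$,*
$$
\min_{|\mathcal N|=r}\Delta(\mathcal N)\asymp p^{1/(r+3)} .
$$
*The test $\phi_{\mathcal N}$ with $N_i=\lceil p^{i/(r+3)}\rceil$ attains this order.*

*(iii) For a single conditioning eigenvalue,*
$$
\Delta(\{N\})\asymp\max\big\{(p/N)^{1/3},\ p^{2/9}N^{1/9}\big\}.
$$
*This has the optimal order $p^{1/4}$ if and only if $N$ is of order $p^{1/4}$. By contrast,*
$$
\Delta(\phi_{HW})\asymp\Delta(\phi_{GKM})\asymp\Delta(\phi_{\chi^2})\asymp p^{1/3}.
$$

*(iv) The dyadic test has a bounded threshold. Any sequence of sets with bounded $\Delta(\mathcal N)$ satisfies $|\mathcal N|\ge c\log p/\log\log p$ for some $c>0$ and all large $p$.*

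*Proof.* Part (i) follows from Theorems 1–3 with $\eta<\min\{1-\pi,\pi-\alpha\}$. If the range of $D$ in Theorem 3 is empty, its lower bound on $\Delta$ holds because $\Delta\ge1$.

The lower bound in (ii) is Theorem 3. For the upper bound, put $L=p^{1/(r+3)}$. The stated ranks are distinct for large $p$. They satisfy $N_{r+1}/N_r\le2L^3$, and $N_{i+1}/N_i\le2L$ for $i<r$. Backward induction in (3) gives $a_i\le2L$.

The first formula in (iii) is (3) with $r=1$. The case $r=0$ gives $\Delta(\phi_{\chi^2})\asymp p^{1/3}$. The HW and GKM tests reject whenever $\phi_{\chi^2}$ does, so they satisfy the same upper bound.

Their lower bounds require no knowledge of their sizes. Under the product law in Proposition 2(ii), their rejection probabilities tend to $\alpha$ as $K\to\infty$, because $X_1\ge H$. The proof of Theorem 3 therefore applies to them with $K$ a large constant, and $a(\{2\})\asymp a(\{p\})\asymp p^{1/3}$.

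The first claim in (iv) is Theorem 2. For the second, Theorem 3 forces $\log p\le(r+3)\{O(1)+98\log(r+1)\}$. ∎

The ranking of conditioning sets by size can also be stated without reference to $\delta$.

**Corollary 1.** *Fix $d$, $\alpha$ and $r$. Take any sequence, indexed by $p$, of level-$\alpha$ $\mathcal N$-tests with $|\mathcal N|=r$. There are alternatives along which its power has limit superior at most $\alpha$, while test (2) with the $r+1$ ranks $\lceil p^{i/(r+4)}\rceil$, $i=1,\dots,r+1$, has power tending to one.*

*Proof.* Apply Theorems 2 and 3 with $D=p^{1/(r+7/2)}$, and let $\eta\to0$ slowly. ∎

For the HW test, simple alternatives show a still larger gap. Write $m=m_W$, and take
$$
\lambda_1=m^{0.58},\qquad\lambda_2=\dots=\lambda_p=\frac{m}{1-m^{-0.3}} .
$$
Then $\delta\sim m^{0.28}$. By Theorem 2, the single-eigenvalue test (2) with $N=\lceil p^{1/4}\rceil$ has power tending to one.

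At both $v=2m^{0.58}$ and $v=m^{0.65}$, we have $e(v)\sim m^{-0.3}$, $\rho(v)\sim1/m$ and $\zeta\to0$. Proposition 1 gives $x_1\le3m^{-0.02}$ and $x_2\ge m^{0.05}/2$ with probability tending to one. The powers of $\phi_{HW}$, $\phi_{GKM}$ and $\phi_{\chi^2}$ therefore tend to zero.

## 4 Concluding Remarks

In the Gaussian model with known covariance and fixed $k-m_W$, conditioning on a fixed number $r$ of prespecified eigenvalues costs a factor of order $p^{1/(r+3)}$ in the worst case, even when they are best placed. Within the single-eigenvalue class, the order $p^{1/3}$ of the HW test can be improved to $p^{1/4}$, and no further. The dyadic version of (2) removes the dependence on $p$, and it requires only a short sum and one constant.

These are worst-case statements for large $p$, and the constants have not been optimised. The unbounded losses arise when $\sum_j1/\lambda_j$ approaches one. The tests (2) are not claimed to dominate the HW test at every alternative, and our results are consistent with its good numerical performance at $p=3$. The factor $\log\log p$ between the two bounds in Theorem 4(iv) remains open.

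## Appendix

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $d$. Auxiliary notation is local to each subsection.

### A.1 Proof of Proposition 1

Let $\Xi_t$, $0\le t\le1$, be a standard matrix Brownian motion started at $\mathcal M$, so that $\Xi_1$ has the law of $\Xi$. Now let $x_j$ and $g_l$ refer to $\Xi_t'\Xi_t$. The generator $\mathcal L$ acts on spectral sums as follows (Bru, 1989):
$$
\mathcal L\sum_jf(x_j)=\sum_j\{2x_jf''(x_j)+d\,f'(x_j)\}+\sum_{j\ne l}\frac{x_jf'(x_j)-x_lf'(x_l)}{x_j-x_l},
$$
where the last sum is over ordered pairs. Taking $f(x)=1/(x-y)$, and then differentiating in $y$, gives
$$
\begin{aligned}
\mathcal Lg_1&=g_1^2+2yg_1g_2+(3-d)g_2+2yg_3,\\
\mathcal Lg_2&=4g_1g_2+4yg_1g_3+2yg_2^2+(8-2d)g_3+6yg_4 .
\end{aligned}
$$
Each $g_l$ is smooth in $(\Xi_t,y)$ when $y$ is outside the spectrum. These identities therefore also hold when eigenvalues coincide.

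Let $y_t$ solve $\dot y_t=-2y_tg_1(y_t)$ with $y_0=v$, and evaluate each $g_l$ at $y_t$. By Itô's formula,
$$
\begin{aligned}
\mathrm dg_1&=\{g_1^2+(3-d)g_2+2yg_3\}\,\mathrm dt+\mathrm dM_1,\\
\mathrm dg_2&=\{4g_1g_2+2yg_2^2+(8-2d)g_3+6yg_4\}\,\mathrm dt+\mathrm dM_2 .
\end{aligned}
$$
The local martingales $M_1$ and $M_2$ have quadratic variation rates $4\sum_jx_j(x_j-y)^{-4}$ and $16\sum_jx_j(x_j-y)^{-6}$.

Put $h=\sqrt{g_2}+y^+g_2$. For either sign of $y$,
$$
\frac1{|x_j-y|}\le\sqrt{g_2},\qquad \frac{\max\{x_j,|y|\}}{|x_j-y|}\le\frac h{\sqrt{g_2}} .
$$
Hence the drift of $g_1$ is $g_1^2+O(h\sqrt{g_2})$, and the drift of $g_2$ is at most $(4g_1+Ch)g_2$. The two quadratic variation rates are at most $4hg_2$ and $16hg_2^2$.

Write $\rho=\rho(v)$, $R=1-e$ and $u_t=1-tR$. Then $u_t>0$ and $\int_0^1u_t^{-2}\,\mathrm dt=1/e$. Define $z_t=u_t^2g_1-u_tR$, so that $z_0=0$. We obtain
$$
\begin{aligned}
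\mathrm dz&=\{z^2/u^2+O(u^2h\sqrt{g_2})\}\,\mathrm dt+u^2\,\mathrm dM_1,\\
\mathrm d\log(u^4g_2)&\le\{4z/u^2+Ch\}\,\mathrm dt+\mathrm dM_2/g_2,\\
y_t&=vu_t^2\exp\Big(-2\int_0^tz_s u_s^{-2}\,\mathrm ds\Big).
\end{aligned}\tag{A.1}
$$

Stop when $|z|=\zeta e$ or $u^4g_2=2\rho$. Until then, $y_t$ stays away from the spectrum, and the exponent in (A.1) is at most $2\zeta$ in absolute value. Thus $h\le C\zeta e/u^2$ and $\int h\,\mathrm dt\le C\zeta$. Using also $\sqrt\rho\le\zeta e$, we have two bounds up to the stopping time.

- The drift of $z$ has total variation at most $C\zeta^2e$. Its martingale part has quadratic variation at most $C\zeta^3e^2$.
- The integrated drift of $\log(u^4g_2)$ is at most $C\zeta$. Its martingale part has quadratic variation at most $C\zeta$.

For small $\zeta_0$, Doob's inequality shows that stopping occurs by time one with probability at most $C\zeta$.

If stopping does not occur, no eigenvalue crosses $y_t$, so the counts agree. Moreover, $e(1+g_1(y_1))=1+z_1/e$ and $g_2(y_1)\le2\rho/e^4$. Take $y=y_1$. ∎

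### A.2 Proof of Theorem 2

Write $\delta=\delta(\lambda)$, so that $\lambda_1\ge\delta/e_0$ and $\rho(0)\le e_0^2/\delta$. Let $\vartheta\le1/8$ be a small constant, and let $\delta$ be large.

*A lower bound for $x_1$.* Take $v=\vartheta\delta/e_0\le\lambda_1/8$. Then $\rho(v)\le4e_0^2/\delta$ and $0\le e_0-e(v)\le v\rho(v)\le e_0/2$. Hence $\zeta\le4\delta^{-1/2}+8\vartheta$. By Proposition 1, except with probability $C(\vartheta+\delta^{-1/2})$,
$$
x_1\ge\vartheta\delta e_0/8 .\tag{A.2}
$$

*Negative arguments.* Let $G(h)=1+\sum_j(x_j+h)^{-1}$ for $h\ge0$. For $t\in(1,1/e_0]$, let $\omega\ge0$ solve $e(-\omega)=1/t$, and put $h(t)=\omega/t^2$.

The function $\omega\mapsto e(-\omega)$ is increasing, concave and positive at zero. So $\omega/e(-\omega)$ increases with $\omega$, which means that
$$
t^3h(t)\ \text{is nonincreasing in }t.\tag{A.3}
$$
At $v=-\omega$, we have $\zeta\le\delta^{-1/2}$. Rescaling $h$ by a factor changes $G(h)$ by at most that factor. For each fixed $t$, Proposition 1 therefore gives, except with probability $C\delta^{-1/2}$,
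$$
t/2\le G(h(t))\le2t.\tag{A.4}
$$
The choice $t=1/e_0$ gives $1/(2e_0)\le G(0)\le2/e_0$.

*The dyadic set.* Grouping the indices $2^i\le j<2^{i+1}$ gives $x_1G(0)\le1+2T_{\mathcal N}$. Hence $T_{\mathcal N}\ge\vartheta\delta/32-1/2$, except with probability $C(\vartheta+\delta^{-1/2})$. Choosing $\vartheta$ small and then $\delta$ large proves the claim.

*General sets.* Put $b=16\bar c/(\vartheta\delta e_0)$. For $0\le i\le r$, define the nonrandom numbers
$$
t_i'=4\cdot16^{r-i}\,b\,a_{i+1},\qquad t_i''=4\cdot16^{r-i}\,b\,a_i .
$$
Assume (A.2), and assume (A.4) at $1/e_0$ and at those $t_i',t_i''$ that lie in $(1,1/e_0]$. This excludes probability at most $C\vartheta+C(r+1)\delta^{-1/2}$.

Suppose that the test does not reject, so that $T_{\mathcal N}\le\bar c$. By (A.2), $x_1\ge2\bar c/b$. Also $T_{\mathcal N}\ge x_1$, and $T_{\mathcal N}\ge x_1N_i/(2x_{N_i})$ for $i\ge1$. It follows that
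$$
b\ge2,\qquad x_{N_i}\ge N_i/b\quad(0\le i\le r).
$$

We show by backward induction that
$$
L_i:=1+\sum_{j\ge N_i}x_j^{-1}\le16^{r+1-i}\,b\,a_i.
$$
This holds for $i=r+1$. For the induction step, we assume $L_{i+1}\le t_i'/4$ and must show $L_i\le4t_i''$.

If $t_i''>1/e_0$, the claim follows from $L_i\le G(0)\le2/e_0$. Otherwise, $1<t_i'\le t_i''\le1/e_0$, and
$$
t_i'/2\le G(h(t_i'))\le N_{i+1}/h(t_i')+t_i'/4 .
$$
Thus $h(t_i')\le4N_{i+1}/t_i'$, which also holds trivially if $h(t_i')=0$. By (A.3) and (3),
$$
h(t_i'')\le\frac{4N_{i+1}(t_i')^2}{(t_i'')^3}\le\frac{N_{i+1}a_{i+1}^2}{b\,a_i^3}\le\frac{N_i}b\le x_{N_i}.
$$
Therefore $L_i\le2G(h(t_i''))\le4t_i''$, which completes the induction.

At $i=0$, we get $1/(2e_0)\le G(0)=L_0\le16^{r+1}b\,a(\mathcal N)$. Equivalently,
$$
\delta\le2\cdot16^{r+2}\,\bar c\,a(\mathcal N)/\vartheta.
$$
Choose $\vartheta$ small, and then the constant in the theorem large. The last inequality is then impossible, and the excluded probability is at most $\eta$. ∎

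### A.3 Proof of Proposition 2

Put $q=r+1$ and $\tau=K^{-4}$, and take $K_0$ large. Let $n_i=N_{i+1}-N_i-1$, for $0\le i\le r$, be the number of unobserved eigenvalues in the $i$th gap.

We place a cluster of $n_i$ equal population eigenvalues in each gap. Between the clusters we place single random population eigenvalues, which control the observed sample eigenvalues.

**Step 1: two configurations.** Define
$$
X_0=1,\qquad X_{i+1}=H^4\max\{X_i,N_{i+1}\}\quad(0\le i\le r).
$$
Starting from $A_{r+1}=1$, we choose $\Lambda_i$ and $A_i$, for $i=r,\dots,0$, subject to
$$
1/A_i=1/A_{i+1}-n_i/\Lambda_i .\tag{A.5}
$$
There are two kinds of step.

- A *passive* step sets $\Lambda_i=X_{i+1}A_{i+1}^2/H^2$. Then $n_i/\Lambda_i\le(HA_{i+1})^{-2}$, so $A_{i+1}\le A_i\le A_{i+1}/(1-H^{-2})$.
- An *active* step is allowed when $n_i\ge8H^2X_iA_{i+1}$. It sets $A_i^3=n_iA_{i+1}^2/(H^2X_i)$. Then $A_i\ge2A_{i+1}$ and $n_iA_{i+1}\le\Lambda_i\le2n_iA_{i+1}$.

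The *null configuration* uses only passive steps, so its $A_0$ is $1+O(1/H)$. The *alternative configuration* uses an active step whenever one is allowed. The number $A$ in the proposition is the $A_0$ of the alternative configuration.

Put $w_i=X_iA_i^2$. For either kind of step, substitution gives
$$
\frac{H^2w_i}2\le\Lambda_i\le\frac{w_{i+1}}{H^2},\qquad
\frac{n_i}{\Lambda_i^2}\le\frac1{H^2w_iA_i},\qquad
w_iA_i\le\frac{w_{i+1}A_{i+1}}2 .\tag{A.6}
$$
The last two inequalities imply
$$
\sum_{l\ge i}\frac{n_l}{\Lambda_l^2}\le\frac2{H^2w_iA_i}.\tag{A.7}
$$

We now prove (4). In the alternative configuration, both kinds of step satisfy $n_i\le8H^2X_iA_i^3/A_{i+1}^2$. Since $N_{i+1}\le2X_i+n_i$ and $A_i\ge A_{i+1}\ge1$,
$$
X_{i+1}/X_i\le10H^6A_i^3/A_{i+1}^2.\tag{A.8}
$$
Multiplying over $i$ gives
$$
p\le X_{r+1}\le(10H^6)^{r+1}A_0^3A_1\cdots A_r\le(10H^6)^{r+1}A_0^{r+3}.
$$
This is the second bound in (4).

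Also $N_i\le X_i\le H^{4i}N_i$. So (A.8) implies $N_{i+1}/N_i\le10H^{4r+6}A_i^3/A_{i+1}^2$. Backward induction in (3) gives $a_i\le10H^{4r+6}A_i$, which is the first bound.

From now on, assume $A\ge H$.

**Step 2: the priors.** For either configuration, partition
$$
\Xi=\begin{pmatrix}P&G_1\\G_2&B\end{pmatrix},
$$
where $P$ is $(d+r)\times q$ and $B$ is square of order $p-q$. The mean of $B$ is diagonal, with $\sqrt{\Lambda_i}$ repeated $n_i$ times. If $B$ is empty, all terms involving it are omitted.

The diagonal blocks of $P$ are a $d\times1$ vector $P_0$ and scalars $P_1,\dots,P_r$. Draw their means independently from $N(0,(\sigma_i^2-1)I)$. Here $\sigma_i^2=w_i$, except that $\sigma_0=1$ in the null configuration. All other means are zero.

This defines $\mathbb P_0$ and $\mathbb P_1$. Under $\mathbb P_0$, the first column of $\mathcal M$ vanishes, so $\lambda_1=0$.

Under $\mathbb P_1$, the population eigenvalues are the $\Lambda_i$, with multiplicities $n_i$, together with $q$ variables of the form $(w_i-1)\chi^2$. Except with probability $Cq/K$, all of them exceed $A^2/(2K^2)$. By (A.5) and (A.7), we then have
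$$
e_0\ge\frac1A-\frac{2qK^2}{A^2}\ge\frac1{2A},\qquad
\rho(0)\le\frac2{H^2A^3}+\frac{4qK^4}{A^4}\le\frac1{A^3}.
$$
Thus $\delta\ge A/(4K^2)\ge A/H$, which proves (i).

The proof of (ii) is the same for both priors. Put $\xi_i=\|P_i\|$ and $\theta_i=\log(\xi_i/\sigma_i)$. After integrating over the prior, the $\theta_i$ are independent, with $\exp(2\theta_0)\sim\chi^2_d$ and $\exp(2\theta_i)\sim\chi^2_1$ for $i\ge1$.

By rotating the first $d$ rows and changing the signs of the next $r$, we may take $P_0=(\xi_0,0,\dots,0)'$ and $P_i=\xi_i$. The remaining entries of $\Xi$ keep their law and are independent of $\theta$.

It suffices to show that the vector with coordinates
$$
Y_i=\tfrac12\log(x_{N_i}/X_i),\qquad 0\le i\le r,
$$
is within total variation distance $Cq/K$ of $\theta$.

**Step 3: the spectrum of $B$.** For $y>0$ and nonnegative $z_j\ne y$, termwise comparison gives
$$
\Big|\sum_j\frac1{z_j-y}-\sum_{z_j>y}\frac1{z_j}\Big|\le y\sum_j\frac1{(z_j-y)^2}.\tag{A.9}
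$$

Fix $i$. We apply Proposition 1 to the square matrix $B$ at $v=w_i/H$ and at $v=Hw_i$. In this step, $e$, $\rho$ and $g_l$ refer to $B$.

By (A.6), $\Lambda_l\le v/2$ for $l<i$, and $\Lambda_l\ge2v$ for $l\ge i$. Moreover, $\sum_{l<i}n_l\le X_i/H^4$. By (A.7), and then by (A.5) and (A.9),
$$
\rho(v)\le\frac C{H^2w_iA_i},\qquad
\Big|e(v)-\frac1{A_i}\Big|\le v\rho(v)\le\frac C{HA_i}.
$$
Hence $\zeta\le C/H$ at both points.

Except with probability $Cq/H$, the following therefore holds for every $i$. The singular values $b_j$ of $B$ split into two groups:

- a lower group $\mathcal L_i$ of $\sum_{l<i}n_l$ values with $b_j^2\le2X_i/H$;
- an upper group $\mathcal U_i$ of $\sum_{l\ge i}n_l$ values with $b_j^2\ge HX_i/2$.

At the point $y$ that corresponds to $v=Hw_i$, Proposition 1 also gives $1+g_1(y)=A_i\{1+O(1/H)\}$ and $yg_2(y)\le CA_i/H$. By (A.9), the sum $\Gamma_i=\sum_{j\in\mathcal U_i}b_j^{-2}$ satisfies
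$$
1+\Gamma_i=A_i\{1+O(1/H)\},\qquad \Gamma_i\le CX_iA_i^2/H.\tag{A.10}
$$
The second statement follows from the first. For $i\ge1$, use $X_i\ge H$. For $i=0$, use $A_0\ge H$ in the alternative configuration and $A_0=1+O(1/H)$ in the null configuration.

**Step 4: eliminating $B$.** For a matrix $F$, write $\tilde F=\begin{pmatrix}0&F\\F'&0\end{pmatrix}$. Its positive eigenvalues are the nonzero singular values of $F$. After a permutation of coordinates,
$$
\tilde\Xi=\begin{pmatrix}\tilde P&\mathcal G'\\\mathcal G&\tilde B\end{pmatrix}.
$$
The Schur complement of $\tilde B-sI$ in $\tilde\Xi-sI$ is
$$
S(s)=\tilde P-sI-\mathcal G'(\tilde B-sI)^{-1}\mathcal G .
$$
It has order $2q+d-1\le K$.

Let $B=\sum_jb_ju_jv_j'$ be the singular value decomposition, and put $f_j=G_1v_j$ and $h_j=G_2'u_j$. Given $B$, these are independent standard normal vectors. With $z_{j\pm}=(f_j',\pm h_j')'/\sqrt2$,
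$$
\mathcal G'(\tilde B-sI)^{-1}\mathcal G=\sum_{j,\pm}\frac{z_{j\pm}z_{j\pm}'}{\pm b_j-s}.\tag{A.11}
$$

For a given $i$, define
$$
F_1=\sum_{j\in\mathcal U_i}\frac1{b_j}\begin{pmatrix}0&f_jh_j'\\h_jf_j'&0\end{pmatrix},\qquad
F_2=\sum_{j\in\mathcal U_i}\frac{D_j}{b_j^2},\qquad
F_3=\sum_{j\in\mathcal L_i}D_j,
$$
where $D_j=\operatorname{diag}(f_jf_j',h_jh_j')$. Given $B$:

- the entries of $F_1$ are centred, with variance at most $\Gamma_i$;
- the entries of $F_2-\Gamma_iI$ are centred, with variance at most $2\sum_{\mathcal U_i}b_j^{-4}\le4\Gamma_i/H$;
- $\mathbb E\operatorname{tr}F_3\le KX_i/H^4$.

Apply Markov's inequality to the two squared Frobenius norms and to the trace. Except with probability $Cq/K^2$, we have, for every $i$,
$$
\|F_1\|\le K^2\sqrt{\Gamma_i},\qquad
\|F_2-\Gamma_iI\|\le K^2\sqrt{\Gamma_i/H},\qquad
\|F_3\|\le K^3X_i/H^4 .
$$
Likewise, except with probability $K^{-2}$, the part of $P$ outside its diagonal blocks has norm at most $K^2$.

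Let $\mathcal E$ be the event that these bounds and those of Step 3 hold. It does not involve $\theta$, and its probability is at least $1-Cq/K^2$. From now on, fix an outcome of the remaining entries in $\mathcal E$.

Let $s\in J_i=[\sqrt{X_i}/(2K),\,2K\sqrt{X_i}]$. For $b=\pm b_j$ in the upper group,
$$
\frac1{b-s}=\frac1b+\frac s{b^2}\{1+O(K^{-6})\}.
$$
In the lower group, $|b-s|^{-1}\le2/s$. Thus (A.11) differs from $F_1+sF_2$ by at most $CK^{-6}s\|F_2\|+2\|F_3\|/s$ in norm. Using (A.10) and $H=K^{14}$, we obtain
$$
\|I+F_2-A_iI\|\le C\tau A_i,\qquad
\|S(s)-\tilde P+sA_iI\|\le C\tau sA_i .\tag{A.12}
$$
These bounds hold for all $s\in J_i$ and all $\theta$.

**Step 5: locating the observed eigenvalues.** Let $\theta$ lie in the cube $\mathcal C=[-\log K,\log K]^q$. Then $\xi_0\ge1/K$. If $r\ge1$, also $\xi_1\ge H$ and $\xi_{i+1}\ge H\xi_i$, by (A.6).

We claim that the ordered singular values of $P$ are $\xi_i\{1+O(\tau)\}$, for $i=0,\dots,r$. This is immediate if $r=0$. For $i\ge1$, it follows from Weyl's inequality.

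For $i=0$, write $P=\begin{pmatrix}P_0&P_{12}\\P_{21}&P_{22}\end{pmatrix}$, and note that $\|P_{22}^{-1}\|\le2/\xi_1\le2/H$. Block elimination multiplies $P$ on each side by a matrix within $2K^2/H$ of the identity. It leaves $\operatorname{diag}(P_0-P_{12}P_{22}^{-1}P_{21},\,P_{22})$, whose smallest singular value is $\xi_0+O(K^4/H)$. This proves the claim.

By additivity of inertia, the number of singular values of $\Xi$ above $s\in J_i$ equals $|\mathcal U_i|$ plus the number of positive eigenvalues of $S(s)$. Evaluate this at $s=(1\mp C'\tau)\xi_i/A_i$, where $C'$ is a large constant depending only on $d$.

By (A.12) and the claim, $S(s)$ has $q-i$ positive eigenvalues at the lower point and $q-i-1$ at the upper point. Since $|\mathcal U_i|=p+1-N_i-(q-i)$, the total counts are $p+1-N_i$ and $p-N_i$. Hence $s_i:=\sqrt{x_{N_i}}$ is a simple singular value, and, uniformly on $\mathcal C$,
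$$
s_i=\frac{\xi_i}{A_i}\{1+O(\tau)\},\qquad |Y_i(\theta)-\theta_i|\le C\tau.\tag{A.13}
$$

**Step 6: total variation.** Closeness of $Y$ to $\theta$ is not enough for arbitrary measurable tests, so we also bound the Jacobian. Since each $s_i$ is simple, $Y$ is smooth on $\mathcal C$.

Take a unit eigenvector of $\tilde\Xi$ for $s_i$, and let $\psi$ be its part in the coordinates of $\tilde P$. Its other part is $-(\tilde B-s_iI)^{-1}\mathcal G\psi$. Dropping the lower group and using (A.12),
$$
1=\psi'\{I+\mathcal G'(\tilde B-s_iI)^{-2}\mathcal G\}\psi
\ge(1-C\tau)\,\psi'(I+F_2)\psi\ge(1-C\tau)^2A_i\|\psi\|^2 .
$$

The derivative $\partial s_i/\partial\xi_l$ is twice the product of two coordinates of $\psi$. Different values of $l$ use disjoint pairs of coordinates. Therefore
$$
\sum_l|\partial s_i/\partial\xi_l|\le\|\psi\|^2\le(1+C\tau)/A_i .
$$
Hadamard's inequality and (A.13) give
$$
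\Big|\det\frac{\partial Y}{\partial\theta}\Big|
=\Big|\det\frac{\partial s}{\partial\xi}\Big|\prod_i\frac{\xi_i}{s_i}\le\exp(Cq\tau).\tag{A.14}
$$

Let $\mathcal C'=[-\log(K/2),\log(K/2)]^q$. For $y\in\mathcal C'$, the map $\theta\mapsto y+\theta-Y(\theta)$ sends $\mathcal C$ into itself, by (A.13). Brouwer's theorem then gives a $\theta\in\mathcal C$ with $Y(\theta)=y$.

Let $f$ be the density of $\theta$. It is a product of terms proportional to $\exp\{\nu t-\exp(2t)/2\}$, with $\nu\in\{1,d\}$. Each partial derivative of $\log f$ is thus $O(K^2)$ on $\mathcal C$. Every preimage $\theta\in\mathcal C$ of $y$ therefore satisfies $f(\theta)\ge f(y)\exp(-CqK^2\tau)$.

For a Borel set $E$, the area formula and (A.14) now give
$$
\int_{\mathcal C}\mathbf 1[Y(\theta)\in E]f(\theta)\,\mathrm d\theta
\ge\exp(-Cq\tau)\int_{E\cap\mathcal C'}\ \sum_{\theta\in\mathcal C:\,Y(\theta)=y}f(\theta)\,\mathrm dy
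\ge\exp(-Cq/K^2)\int_{E\cap\mathcal C'}f(y)\,\mathrm dy .
$$
Finally, $\mathbb P(\theta\notin\mathcal C')\le Cq/K$. Averaging over $\mathcal E$ gives
$$
\mathbb P(Y\in E)\ge\mathbb P(\theta\in E)-Cq/K
$$
for every $E$. This proves (ii). ∎
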